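# Timed I/O Automata: Finite Implementability Is Undecidable, but Ackermann-Complete with Integer Constants and Auxiliary Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the specification theory of Timed I/O Automata, consistency asks for an implementing transition system and is decided by a timed game. We ask instead whether a deterministic specification is implemented by a finite timed automaton that has urgent outputs and cannot stop time. The number of its clocks is not bounded in advance. The problem is undecidable if the implementation may use rational constants. It is also undecidable with integer constants if the implementation must keep the alphabet of the specification. Both results hold for locally consistent specifications with eight clocks. With integer constants and auxiliary outputs the problem is decidable and Ackermann-complete. In all these settings, inclusion between the sets of finite implementations of two specifications is undecidable.

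## 1 Introduction

A specification theory supports a design process that starts from requirements and ends with a component. Its consistency check should tell the designer whether such a component exists. Its refinement check should tell whether every component meeting one specification meets another.

Goorden, Larsen, Legay, Lorber, Nyman and Wąsowski [1], revising [2], provide both checks for deterministic Timed I/O Automata. Their implementations have urgent outputs, so they commit to the instant at which they act. Consistency reduces to a timed safety game [1, Theorem 4], and such games are solvable in exponential time [3, 4]. For locally consistent specifications over one alphabet, refinement is inclusion of implementation sets [1, Theorem 3].

Both theorems range over arbitrary transition systems. The theory also defines *implementation automata*, the finite objects that a designer can write down and hand to a tool, but it does not say when one exists. This is Church's synthesis problem for the theory. Without time, finite-state implementations suffice whenever there is any implementation [5]. We show that with time the two questions are very different.

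Several earlier results are close. D'Souza and Madhusudan [6] synthesize timed controllers from deterministic specifications. Their controllers may permit a whole interval of firing times, so they need not be implementations in the above sense. Cassez, Henzinger and Raskin [7] show that dense-time controllers may need ever finer timing, and that control at an unknown sampling rate is undecidable. A sampled controller acts on a fixed grid, whereas an implementation automaton can start a timer at any input. Time divergence and realizability of timed specifications are studied in [8, 9].

Synthesis of finite timed controllers is undecidable for MITL specifications [10] and for nondeterministic timed automata, even with one clock [11, 12]. The papers of Clemente, Lasota and Piórkowski [11] and of Lasota, Lehaut, Parreaux and Piórkowski [12] are the nearest to ours. They encode lossy counters by time stamps and use nondeterminism in the winning condition to check the encoding. Only one of their players chooses delays. Exibard, Filiot and Khalimov [13] prove undecidability for deterministic register games over $(\mathbb N,\le)$ in which both players choose data.

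Our specifications are deterministic safety specifications in dense time, so the underlying game is decidable. The counters reside in the clocks of the unknown implementation.

*Implementability.* We consider implementation automata that cannot stop time. Their constants are either natural numbers, as in [1], or rationals. They either keep the alphabet of the specification, as in [2], or may add auxiliary outputs, as the refinement of [1] permits. We determine the complexity of their existence in all four cases (Theorems 2 and 3).

| | natural constants | rational constants |
|---|---|---|
| same alphabet | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
| auxiliary outputs | Ackermann-complete | $\Sigma^0_1$-complete |

*Finite memory.* The decidable case rests on a timed analogue of the theorem in [5]. Take any implementation that cannot stop time and emits outputs only at integer distances from time 0 or from earlier inputs. It can be replaced by a finite automaton with one auxiliary output (Theorem 1).

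*Model inclusion.* In each of the four cases, inclusion between sets of implementation automata is $\Pi^0_1$-complete (Theorem 4). Hence no decidable refinement relation is both sound and complete for them.

*Structure of the paper.* Section 2 gives an example and Section 3 the definitions. Section 4 contains the decision procedure. Section 5 translates counter programs into specifications, and Section 6 derives the lower bounds. Section 7 concludes. Lemmas are proved in Appendix A.

## 2 Motivating Example

A coffee machine receives a coin at a time $u\in(0,1)$. It must serve coffee strictly after $u$ and strictly before time 1. The specification is consistent, since the machine can serve at time $(u+1)/2$.

Now consider an implementation automaton whose constants are multiples of $1/N$. It can emit an output only when a clock reaches a constant, and hence only at times $j/N$ or $u+j/N$. If $u=1-1/(2N)$, none of these lies in $(u,1)$. So no implementation automaton exists.

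A second machine receives three coins, at times $0<u_1<u_2<u_3<1$, and must serve within $(u_1+1,u_3+1)$. The specification needs no clock for $u_2$. An implementation automaton can nevertheless record $u_2$ and serve at $u_2+1$. If $u_3<1/N$, it has no other choice.

An instant that the specification has forgotten is thus a resource for the implementation. The environment can supply such instants one by one, and the specification can force the implementation to use them up. Their number behaves as a counter.

## 3 Specifications and implementation automata

We recall the framework of [1]. A *timed I/O transition system* has an initial state and transitions labelled by inputs, outputs and delays $d\in\mathbb R_{\ge0}$. Zero delays are loops, and delays can be split and merged. All systems are deterministic: a state has at most one successor for each label.

A *timed I/O automaton* has finitely many locations, clocks and edges. Guards and invariants are Boolean combinations of comparisons between a clock and a constant. An edge can be taken if its guard holds and the target invariant holds after its resets. A delay is allowed if the invariant holds throughout. Initially all clocks are zero and the invariant holds. We identify an automaton with the reachable part of its transition system.

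**Definition 1** ([1]). A *specification* is a system in which every input is enabled in every state. It is an *implementation* if every state also satisfies:

- *output urgency*: if an output is enabled, then no positive delay is;
- *independent progress*: either all delays are enabled, or some delay leads to a state where an output is enabled.

A specification is *locally consistent* if every state satisfies independent progress. Automata with these semantics are called *specification automata* and *implementation automata*.

Specification automata have natural constants throughout.

Let $P$ have the same inputs as $S$ and all the outputs of $S$. Its other outputs are *auxiliary*. Then $P$ *refines* $S$, written $P\le S$, if some relation contains the pair of initial states and satisfies the following for each of its pairs $(q,s)$:

- every input transition of $s$ is matched by $q$, with related targets;
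- every delay and every non-auxiliary output of $q$ is matched by $s$, with related targets;
- every auxiliary output of $q$ leads to a state related to $s$.

In [1], $P$ may also lack some inputs of $S$. This is equivalent to having self-loops for them.

An automaton that repeats an auxiliary output forever at time 0 refines every specification. We exclude such behaviour.

**Definition 2.** An implementation is *non-Zeno* if no state starts an input-free run with infinitely many outputs and finite duration.

We write $\mathcal N(S)$ and $\mathcal Q(S)$ for the sets of non-Zeno implementation automata that refine $S$, have no auxiliary outputs, and have natural and nonnegative rational constants, respectively. The sets $\mathcal N^+(S)$ and $\mathcal Q^+(S)$ allow auxiliary outputs. For each of these four classes $\mathcal C$, the *$\mathcal C$-implementability problem* asks whether $\mathcal C(S)\ne\emptyset$ for a given specification automaton $S$.

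Runs start in the initial state at time 0 unless stated otherwise.

**Lemma 1.** Let $P$ be an implementation and $S$ a specification, with alphabets as above.

1. $P\le S$ iff the labels of every finite run of $P$, with auxiliary outputs erased, label a run of $S$.
2. If $P$ is non-Zeno, then for every $d>0$ each state starts an input-free run of duration $d$ that ends with a positive delay.

**Definition 3.** An implementation is *timer-driven with unit $1/N$* if, in every run, each output occurs a multiple of $1/N$ after time 0 or after an earlier input.

**Lemma 2.** Let $P$ be an implementation automaton with constants in $\{0,\frac1N,\frac2N,\dots,K\}$. Whenever an output is enabled, the value of some clock is in this set. In particular, $P$ is timer-driven with unit $1/N$.

**Lemma 3.** For each of the four classes, it is decidable whether a given automaton belongs to $\mathcal C(S)$.

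Appendix A.1 proves these three lemmas.

## 4 Integer constants and auxiliary outputs

Fix a specification automaton $S$ with locations $\mathit{Loc}$, clocks $\mathit{Clk}$ and largest constant $K_S$. We write $s\cdot a$ and $s+d$ for the successors of a state $s$ under an action and a delay. We extend each state with the fractional ages of the instants that an implementation remembers.

**Definition 4.** A *configuration* is a pair $c=(s,\Phi)$. Here $s=(l,v)$ is a state of $S$, and $\Phi\subset[0,1)$ is a finite set containing $0$ and $\operatorname{frac}v(x)$ for every clock $x$. Put
$$\delta(c)=1-\max\Phi,\qquad \Phi\oplus d=\{\operatorname{frac}(\varphi+d):\varphi\in\Phi\}\cup\{0\}.$$
The *type* of $c$ consists of $l$, the number $|\Phi|$, and, for each clock $x$, the number $\min(\lfloor v(x)\rfloor,K_S+1)$ and the rank of $\operatorname{frac}v(x)$ in $\Phi$.

The next remembered instant reaches an integer age after $\delta(c)$ time units. A timer-driven implementation can emit outputs now, and must then wait for that moment or for an input.

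**Definition 5.** A *plan* for $c=(s,\Phi)$ is a word of outputs $o_1\dots o_m$ with $0\le m\le|\mathit{Loc}|(|\mathit{Clk}|+1)$. It must label a path $s=s_0,s_1,\dots,s_m$ of $S$ such that $s_m$ can delay $\delta(c)$. Its *successors* are the following configurations, where $a$ ranges over inputs.

| index | successor |
|---|---|
| $(j,a)$ with $0\le j\le m$ | $(s_j\cdot a,\ \Phi)$ |
| $(*,a)$ | $((s_m+d)\cdot a,\ \Phi\oplus d)$ for $0<d<\delta(c)$ |
| $\tau$ | $(s_m+\delta(c),\ \Phi\oplus\delta(c))$ |

Write $c'\sqsubseteq(s,\Phi)$ if, for some $\Psi\subseteq\Phi$, the pair $(s,\Psi)$ is a configuration of the same type as $c'$. Which ranks of $\Phi$ can be kept to obtain such a $\Psi$ depends only on the two types.

**Definition 6.** A *certificate* is a finite tree labelled by configurations, with the following properties.

- The root is labelled by the initial state of $S$ and $\Phi=\{0\}$.
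- A node labelled $c$ is a leaf iff some proper ancestor has a label $c'\sqsubseteq c$.
- Every inner node carries a plan and has one child for each index, labelled by the corresponding successor. For $(*,a)$ we take $d=\delta(c)/2$.

**Theorem 1.** For a specification automaton $S$, the following are equivalent.

- (a) Some non-Zeno implementation that is timer-driven with unit 1 refines $S$, possibly with auxiliary outputs.
- (b) $S$ has a certificate.
- (c) $\mathcal N^+(S)$ contains an automaton with one auxiliary output and no constants other than 0 and 1.
- (d) $\mathcal N^+(S)\neq\emptyset$.

These conditions can be decided in Ackermannian time, and in primitive recursive time for each fixed number of clocks of $S$.

The proof uses the next lemma, which is proved in Appendix A.2.

**Lemma 4.**

1. Configurations of the same type have the same plans. For each such plan, their successors with the same index have the same type, whatever delays $d$ are chosen.
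2. Each configuration can be assigned a vector in $\mathbb N^{|\mathit{Clk}|+3}$ so that $\sqsubseteq$ becomes the componentwise order. The entries are at most $t+|\Phi|$, where $t$ is at most exponential in the size of $S$.

We also use the following bound [14]. Call a sequence $u_0,u_1,\dots$ in $\mathbb N^k$ *bad* if there are no $i<j$ with $u_i\le u_j$. Suppose the entries of $u_j$ are at most $t+j$ for all $j$. Then the length of a bad sequence is bounded by a function that is Ackermannian in $k+t$, and primitive recursive in $t$ for fixed $k$.

*Proof of Theorem 1.* The implication (c)⇒(d) is trivial, and (d)⇒(a) is Lemma 2.

(a)⇒(b). Let $P$ be as in (a). Call a configuration $(s,\Phi)$ *good* if some run $\rho$ of $P$, ending at a time $t$, leads $S$ to $s$ and satisfies
$$\Phi=\{\operatorname{frac}(t-t') : t'=0\text{ or }t'\text{ is the time of an input in }\rho\}.$$
The root configuration is good.

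Let $c$ be good, with witness $\rho$. By Lemma 1(2), extend $\rho$ by an input-free run of duration $\delta(c)$ that ends with a positive delay. No time in $(t,t+\delta(c))$ is at integer distance from 0 or from an input. So all outputs of the extension occur at time $t$.

By Lemma 1(1), the non-auxiliary outputs label a path of $S$ whose last state can delay $\delta(c)$. Remove the cycles from this path. No time passes along it, so the valuation changes at most $|\mathit{Clk}|$ times. What remains is therefore short enough to be a plan.

Each state on this path, and each state passed during the final delay, is reached by an input-free extension of $\rho$. Since $P$ is input-enabled, all successors of the plan are good.

Unfold such plans from the root, and stop at the nodes that satisfy the leaf condition. By Lemma 4(2) and Dickson's lemma, every branch is finite. The tree is finitely branching, so it is finite.

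(b)⇒(c). Let $k$ be the largest size of a set $\Phi$ in the certificate. We build an automaton $P$ with $k$ clocks and one auxiliary output $\tau$.

A *position* $(u,\pi)$ consists of an inner node $u$ and a list $\pi=(\pi_1,\dots,\pi_n)$ of distinct clocks, where $n$ is the size of the set $\Phi$ at $u$. Each index of the plan of $u$ defines an *update* of the position. First the list is changed:

- $(j,a)$ leaves it as it is;
- $(*,a)$ resets an unlisted clock and puts it first (one exists, because the corresponding child has $n+1\le k$ elements);
- $\tau$ resets $\pi_n$ and moves it to the front.

Then $u$ is replaced by its child with that index. If this child is a leaf, it is replaced in turn by a fixed ancestor that is below it in $\sqsubseteq$, and the list entries at the discarded ranks are deleted.

The locations of $P$ are the triples $(u,\pi,j)$ with $0\le j\le m$, where $o_1\dots o_m$ is the plan of $u$. Every update leads to a location with $j=0$. The initial location has the root, a list of one clock, and $j=0$. The invariants and edges are as follows.

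- If $j<m$, the invariant is $\pi_1\le0$. The output $o_{j+1}$ has guard $\pi_1=0$ and increases $j$.
- If $j=m$, the invariant is $\pi_n\le1$. The output $\tau$ has guard $\pi_n=1$ and performs update $\tau$.
- An input $a$ with guard $\pi_1=0\wedge\pi_n<1$ performs update $(j,a)$.
- If $j=m$, an input $a$ with guard $\pi_1>0\wedge\pi_n<1$ performs update $(*,a)$.
- If $j=m$, an input $a$ with guard $\pi_n=1$ performs update $\tau$, followed by update $(0,a)$ of the resulting position.

We claim that after every run ending in $(u,\pi,j)$ there are a configuration $c=(s,\Phi)$ of the type of $u$ and a number $d\in[0,\delta(c)]$ such that:

- $d=0$ unless $j=m$;
- the listed clocks hold the numbers $\varphi+d$ for $\varphi\in\Phi$, in increasing order;
- the run leads $S$ to $s\cdot o_1\cdots o_j+d$.

This holds initially. By Lemma 4(1), the plan of $u$ is a plan for $c$. Hence $S$ allows the outputs $o_j$. It also allows the delays of $P$, because $\pi_n\le1$ means $d\le\delta(c)$. The three input guards correspond to $d=0$, $0<d<\delta(c)$ and $d=\delta(c)$.

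After an update, the list enumerates the set of the corresponding successor of $c$. By Lemma 4(1), that successor has the type of the child. At a leaf, deleting entries gives a configuration with the same state of $S$ and the type of the ancestor. This proves the claim.

After each update the first listed clock is 0 and all listed clocks are below 1, so the target invariant holds. Hence $P$ is deterministic, input-enabled and has independent progress. Outputs are enabled only at the upper bound of an invariant, so they are urgent. By the claim and Lemma 1(1), $P\le S$.

In an input-free run a clock is reset only when it equals 1. So $\tau$ occurs at most $k$ times in any interval shorter than 1. Between occurrences of $\tau$, at most one plan is executed. Thus $P$ is non-Zeno.

*Complexity.* Search exhaustively for a certificate. Each configuration has finitely many plans, and all clock values that occur are dyadic rationals. At depth $j$ we have $|\Phi|\le j+1$. By Lemma 4(2), the inner nodes of a branch give a bad sequence to which the bound of [14] applies. The search takes time elementary in that bound and the size of $S$. ∎

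Multiplying the constants of $S$ by $N$ gives the same result for any prescribed unit $1/N$.

## 5 Counter programs as specifications

A *program* $\Pi$ has counters $1,\dots,p$, finitely many states, an initial state, and instructions $(q,\mathit{op},q')$. An operation is $\mathsf{inc}\,i$, $\mathsf{dec}\,i$ or $\mathsf{reset}\,i$. A decrement can be executed only if the counter is positive. In a *lossy run*, counters may also decrease arbitrarily after each instruction.

Some instructions may be declared *external*, and the others are *internal*. Every state must have an outgoing internal instruction.

The specification $S(\Pi)$ executes one instruction in each *round* $[2r,2r+2)$, $r\geq1$. The *phase* of a time is its value modulo 2. The clocks $x_1,\dots,x_{2p}$ maintain *markers*
$$0=\mu_1<\mu_2<\dots<\mu_{2p}<2,$$
where $\mu_j$ is the phase of the last reset of $x_j$. Counter $i$ is associated with the open interval $I_i=(\mu_{2i-1},\mu_{2i})$.

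**Definition 7.** The locations of $S(\Pi)$ are a sink and the *steps* listed below. The edge of each step leads to the next step. A step whose action is $\mathsf{move}?$ has invariant true and no outputs. So does the sink. Every input not covered by a listed edge leads to the sink.

*Set-up.* For $j=2,\dots,2p$ there is a step $\mathsf{move}?$ with guard $x_{j-1}>0\wedge x_1<2$, which resets $x_j$. For $j=2p$ the guard also requires $x_{2p-1}=1$. The choice step of the initial state of $\Pi$ follows.

*Choice.* The choice step of a state $q$ has invariant $x_1\le2$. For each instruction $e=(q,\mathit{op},q')$ it has an edge labelled $e$, with guard $x_1=2$, which resets $x_1$. The action $e$ is an output if $e$ is internal and an input otherwise.

*Execution of $e$.* For $j=2,\dots,2p$, step $j$ has invariant $x_j\le2$ and an output $\mathsf{tick}!$ with guard $x_j=2$, which resets $x_j$. The choice step of $q'$ follows. This sequence is modified in one place, as shown in the table. The new step resets $x_{2i}$, and $x_{2p+1}$ stands for $x_1$.

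| $\mathit{op}$ | modification | guard |
|---|---|---|
| $\mathsf{inc}\,i$ | insert $\mathsf{move}?$ after step $2i$ | $x_{2i}>0\wedge x_{2i+1}<2$ |
| $\mathsf{reset}\,i$ | replace step $2i$ by $\mathsf{move}?$ | $x_{2i-1}>0\wedge x_{2i}<2$ |
| $\mathsf{dec}\,i$ | replace step $2i$ by $\mathsf{take}!$, with invariant $x_{2i}<2$ | $x_{2i-1}>0\wedge x_{2i}<2$ |

In an increment the environment moves the upper end of $I_i$ up, and in a reset it moves it down. In a decrement the implementation must move it down, by acting at a phase inside $I_i$. Markers with odd index never move, and the guards keep all markers strictly ordered. After the set-up, $I_p$ has length 1, so $\mu_{2p-1}<1$.

The lemmas of this section are proved in Appendix A.3.

**Lemma 5.** $S(\Pi)$ is a locally consistent specification automaton, and some implementation over the same alphabet refines it. Every such implementation is non-Zeno.

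We first turn executions of $\Pi$ into implementation automata.

**Definition 8.** A *schedule with credit $n$* is a finite nonempty set of ultimately periodic infinite paths of $\Pi$ from its initial state, subject to two conditions.

- Each path can be executed from the counter values $(0,\dots,0,n)$.
- Let $\gamma$ be a finite prefix of a member. Then $\gamma e$ is a prefix of a member for exactly one internal instruction $e$, and for every external instruction $e$ leaving the last state of $\gamma$.

**Lemma 6.** If $\Pi$ has a schedule with credit $n$, then $\mathcal Q(S(\Pi))$ contains an automaton that follows the schedule and whose constants are multiples of $1/(n+1)$. For $n=0$ it belongs to $\mathcal N(S(\Pi))$.

For the converse direction, fix $P\in\mathcal Q^+(S(\Pi))$ with $k$ clocks and constants that are multiples of $1/N$. The *residue* of a time is its value modulo $1/N$. At any point of a run of $P$, define:

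- $G$, the set of residues of time 0 and of all inputs so far;
- $H$, the set of residues of the times at which the clocks of $P$ were last reset, where time 0 counts as a reset.

By Lemma 2, every output has its residue in $H$. Hence:

> (R) Outputs never enlarge $H$, and an input adds at most its own residue. So $H\subseteq G$, and the residue of every past action lies in $G$.

**Definition 9.** The *adversary* is the following environment. In the set-up it places $\mu_2<\dots<\mu_{2p-1}$ below $1/N$. It chooses no external instruction. When a $\mathsf{move}?$ step of a round is entered at a time with residue $\theta$, it sends $\mathsf{move}$ after a delay $\varepsilon>0$ such that
$$(\theta,\theta+\varepsilon]\cap(G\cup\{1/N\})=\emptyset .$$

**Lemma 7.** Consider a run of $P$ in which the set-up is complete and $S(\Pi)$ has just entered a step.

1. The run can be continued against the adversary through infinitely many rounds.
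2. Suppose that $\mu_{2p-1}<1/N$ and that the adversary sends the $\mathsf{move}$ of an instruction $\mathsf{reset}\,p$. From then on all markers are below $1/N$. The vectors $(|H\cap I_1|,\dots,|H\cap I_p|)$, taken on entry to the subsequent choice steps, form an infinite lossy run of $\Pi$. Each has sum at most $k$.

## 6 Implementability and model inclusion

For the complexity class Ackermann we refer to [15]. Schnoebelen [16] proved that it is Ackermann-hard to decide whether all runs of a reset Petri net from a given marking are finite. Equivalently, this holds for programs with increments, decrements and resets, started with all counters zero.

**Theorem 2.** $\mathcal N^+$-implementability is Ackermann-complete.

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take a program in which all instructions are internal. Add a loop $\mathsf{dec}\,1$ to each state without outgoing instructions, and add a new first instruction $\mathsf{reset}\,p$. Neither change affects the existence of an infinite run. Call the result $\Pi$.

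Suppose $\Pi$ has an infinite run. By Dickson's lemma, it visits some state twice, the second time with counters at least as large. The operations are monotone, so the segment between the visits can be repeated forever. This gives a schedule with credit 0, and Lemma 6 applies.

Conversely, let $P\in\mathcal N^+(S(\Pi))$ and run it against the adversary. After the first round $G$ consists of the markers, so every $H\cap I_i$ is empty. Lemma 7 gives an infinite lossy run from zero counters. By monotonicity, the same instructions can be executed without losses. ∎

**Theorem 3.** For $\mathcal C\in\{\mathcal N,\mathcal Q,\mathcal Q^+\}$, the $\mathcal C$-implementability problem is $\Sigma^0_1$-complete. Hardness holds for locally consistent specification automata that have eight clocks, constants at most 2, and a non-Zeno implementation over their own alphabet.

We reduce from halting of a deterministic two-counter machine $M$ started with zero counters [17]. The reduction uses a version of Mayr's budget construction [18].

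The program $B(M)$ has four counters. Counters 1 and 2 are those of $M$, counter 3 is a budget, and counter 4 counts steps. A *transfer* $i\to j$ is $\mathsf{dec}\,i$ followed by $\mathsf{inc}\,j$. Each transition of $M$ is replaced by a transfer $3\to4$, followed by:

- a transfer $3\to j$, if the transition increments $j$;
- a transfer $j\to3$, if it decrements $j$;
- $\mathsf{reset}\,j$, if it is the zero branch of a test on $j$.

The halting state $h$ has three loops, namely the transfers $1\to3$, $2\to3$ and $4\to3$. It also has a *restart* path $\mathsf{reset}\,1;\mathsf{reset}\,2;\mathsf{reset}\,4$ to the initial state of $M$. All instructions are internal.

**Lemma 8.** If $M$ halts, then for some $n$ the program $B(M)$ has a nonempty run from $h$ with values $(0,0,n,0)$ back to the same configuration. If $B(M)$ has an infinite lossy run from $h$ in which the counter sum never exceeds $k$, then $M$ halts within $k$ steps.

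The proof is in Appendix A.4. It remains to let an implementation collect an arbitrarily large budget while preventing it from collecting forever. We do this in two ways. The first exploits the finite precision of its constants, and the second their finite magnitude.

*Proof of Theorem 3.* Membership in $\Sigma^0_1$ follows from Lemma 3. The specifications below have the stated properties by Definition 7 and Lemma 5.

*The classes $\mathcal Q$ and $\mathcal Q^+$.* Let $\Pi_1$ consist of $B(M)$ and an initial state $\mathit{load}$. This state has the transfer $4\to3$ as a loop, and the instruction $(\mathit{load},\mathsf{reset}\,4,h)$.

If $M$ halts, take $n$ from Lemma 8. Perform the loop $n$ times, go to $h$, and repeat the cycle of Lemma 8. This is a schedule with credit $n$. By Lemma 6, $\mathcal Q(S(\Pi_1))\neq\emptyset$.

Conversely, let $P\in\mathcal Q^+(S(\Pi_1))$ have $k$ clocks, and run it against the adversary. Suppose it stays in the loop forever. After the set-up, the only inputs are the moves of $\mathsf{inc}\,3$. Their residues are the successive values of $\mu_6$, which increase and stay below $\mu_7<1/N$.

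The union of all the sets $G$ along the run is therefore well-ordered. The phases whose residue lies in this union form $2N$ translates of it, so they too are well-ordered. By (R), they include the phases of all $\mathsf{take}$ outputs. But these are the successive values of $\mu_8$, an infinite strictly decreasing sequence. This is a contradiction.

So $P$ eventually chooses $\mathsf{reset}\,4$. By Lemmas 7 and 8, $M$ halts within $k$ steps.

*The class $\mathcal N$.* Let $\Pi_2$ begin with $\mathsf{reset}\,4;\mathsf{inc}\,4$, leading to a state $\mathit{load}$. Besides $B(M)$, it has the internal instructions
$$(\mathit{load},\mathsf{inc}\,3,\mathit{load}),\qquad(\mathit{load},\mathsf{reset}\,4,h),\qquad(\mathit{idle},\mathsf{reset}\,4,\mathit{idle}),$$
and one external instruction $(\mathit{load},\mathsf{dec}\,4,\mathit{idle})$, called the *audit*.

If $M$ halts, take the path that loops $n$ times at $\mathit{load}$, goes to $h$, and repeats the cycle of Lemma 8. For each $j\le n$, add the path that is audited after $j$ loops and then stays in $\mathit{idle}$. Counter 4 equals 1 at $\mathit{load}$, so these paths form a schedule with credit 0. Hence $\mathcal N(S(\Pi_2))\ne\emptyset$.

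Conversely, let $P\in\mathcal N(S(\Pi_2))$ have $k$ clocks and largest constant $K$. Run it against the adversary with $N=1$. After the first round all markers are below 1.

Suppose $P$ performs the loop at $\mathit{load}$ for $R$ consecutive rounds, where $2R>K$. Let time pass until $x_1=2$ and send the audit before $P$ chooses. This is possible by Lemma 1(2). Then $P$ must output $\mathsf{take}$ at some time $t$ whose phase is in $(\mu_7,\mu_8)$.

By Lemma 2, some clock was last reset at a time $t-c$ with $c\in\{0,\dots,K\}$. Since $2R>K$, an earlier action of those $R$ rounds or of the audit round performed this reset. As $P$ has no auxiliary outputs, that action has a phase that is at most $\mu_7$ or equal to $\mu_8$. All these phases are below 1, so it cannot be at integer distance from $t$. This is a contradiction.

So against the adversary $P$ leaves the loop for $h$. By Lemmas 7 and 8, $M$ halts within $k$ steps. ∎

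By Lemma 5, the lower bounds for $\mathcal N$ and $\mathcal Q$ remain valid if the non-Zeno requirement is dropped, as it is in [1].

**Corollary 1.** The following hold already for specification automata $S$ with eight clocks.

1. For $\mathcal C\in\{\mathcal N,\mathcal Q,\mathcal Q^+\}$, no total computable function of $S$ bounds the least number of clocks in a nonempty $\mathcal C(S)$.
2. No total computable function of $S$ bounds the least denominator $N$ needed in a nonempty $\mathcal Q^+(S)$.
3. It is undecidable whether $S$ is refined by a non-Zeno implementation that is timer-driven with some unit $1/N$, even when infinite memory and auxiliary outputs are allowed.

*Proof.* In the proof of Theorem 3 the number of clocks bounds the running time of $M$, which gives (1). A bound as in (2) would decide $\mathcal Q^+$-implementability by Theorem 1. By the same theorem, the problem in (3) is equivalent to $\mathcal Q^+$-implementability. ∎

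We turn to the model inclusion property.

**Theorem 4.** Let $\mathcal C$ be any of the four classes. Deciding whether $\mathcal C(S)\subseteq\mathcal C(T)$, for specification automata $S$ and $T$ over the same alphabet, is $\Pi^0_1$-complete. Hardness holds for locally consistent automata with eight clocks.

*Proof.* By Lemma 3, counterexamples to inclusion can be enumerated.

For $\mathcal C\neq\mathcal N^+$, let $S_0$ be the hard instance from Theorem 3. Form $S$ by adding an initial location with invariant $x_1\le0$. From it, a fresh output $\mathsf{go}$ leads to the initial location of $S_0$. A fresh output $\mathsf{stop}$ and all inputs lead to the sink. Obtain $T$ by deleting the $\mathsf{go}$ edge.

A member of $\mathcal C(S_0)$, prefixed with $\mathsf{go}$, gives a member of $\mathcal C(S)\setminus\mathcal C(T)$. Conversely, a member of this difference can perform $\mathsf{go}$ at time 0, when all its clocks are zero. Starting it in the location so reached, and dropping the two fresh outputs, gives a member of $\mathcal C(S_0)$. Thus inclusion fails iff $M$ halts.

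For $\mathcal N^+$, let $\Pi_3$ consist of $B(M)$ and an initial state $\mathit{load}$. This state has a loop $\mathsf{inc}\,3$ and the instruction $e=(\mathit{load},\mathsf{reset}\,4,h)$. Let $S=S(\Pi_3)$, and obtain $T$ by deleting the edge labelled $e$. Both are locally consistent.

If $M$ halts, Lemma 6 gives a member of $\mathcal N(S)$ that can output $e$, and it does not refine $T$.

Conversely, a member of $\mathcal N^+(S)\setminus\mathcal N^+(T)$ has a run that ends with $e$. Let the adversary take over at that point, with $N=1$. Every completed set-up has $\mu_7<1$, so Lemma 7(2) applies. By Lemma 8, $M$ halts. ∎

## 7 Concluding Remarks

Consistency and refinement of Timed I/O Automata are decidable for implementations that may choose arbitrary real delays. For finite implementation automata, model inclusion is undecidable in all four classes considered here, and implementability is undecidable in three. In the fourth, where the time unit is fixed and auxiliary outputs are allowed, Theorem 1 gives a complete synthesis procedure. Its Ackermannian cost is unavoidable.

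The relaxed alphabet condition of [1] thus has an algorithmic consequence. Auxiliary outputs let an implementation remember the fractional age of an instant indefinitely, and with integer constants this makes implementability decidable.

The lower bounds use strict guards and exact timing, and we make no claim about semantics with timing perturbations. We also leave open the least number of specification clocks needed for undecidability, and the case where the number of implementation clocks is fixed but the time unit is not.

## Appendix A Proofs

### A.1 Omitted proofs of Section 3

*Proof of Lemma 1.* (1) Suppose $P\le S$. We follow a run of $P$ by induction, keeping the states related. Outputs and delays are covered by the definition. For an input, $S$ has a transition because it is input-enabled. Refinement provides a matching transition of $P$, and by determinism it is the one in the run.

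Conversely, relate two states when some run of $P$ leads $P$ and $S$ to them. Determinism of $S$ and input-enabledness of $P$ give all three refinement conditions.

(2) Apply independent progress repeatedly. Either a state with unbounded delays is reached, or we obtain infinitely many outputs. In the second case the duration is infinite, since $P$ is non-Zeno. Cut the run when its duration first reaches $d$. ∎

*Proof of Lemma 2.* Every reachable state satisfies its invariant. If no clock equals a constant, then all atomic constraints keep their truth values during a sufficiently short positive delay. That delay is then allowed, so by urgency no output is enabled.

Thus every output occurs a multiple of $1/N$ after time 0 or after an earlier action. Induction along the run gives the last statement. ∎

*Proof of Lemma 3.* Scale all constants to integers and use the region construction [19]. Determinism, input-enabledness, urgency and independent progress at a state depend only on its location and region. By Lemma 1(1), refinement fails iff the synchronous product reaches a pair in which $P$ has a delay or non-auxiliary output that $S$ lacks. This is a property of the regions of the product.

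By Lemma 2, the outputs in an input-free run from a given state occur at finitely many times modulo $1/N$. If there are infinitely many outputs in finite time, all but finitely many therefore occur at one instant. So $P$ fails to be non-Zeno iff its region graph has a reachable cycle consisting only of output transitions. ∎

### A.2 Omitted proofs of Section 4

*Proof of Lemma 4.* (1) The truth of an atomic constraint on $x$ depends only on the capped integer part of $x$ and on whether its fractional part is zero. So the type of $c$ determines which constraints hold. The type changes as follows.

- A reset gives a clock integer part 0 and the lowest rank.
- A delay $d$ with $0<d<\delta(c)$ changes no integer part. It adds a new lowest element to $\Phi$ and raises the rank of every clock by one.
- The delay $\delta(c)$ increases the integer parts of the clocks that have the highest rank in $\Phi$, and gives them the lowest rank. All other ranks rise by one.

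In each case the old type determines the new one. It therefore determines which edges are enabled, including their target invariants, and whether the invariant holds throughout the delay $\delta(c)$. This proves (1).

(2) Call an element of $\Phi$ *marked* if it is 0 or the fractional part of a clock. The *shape* of $c$ is the type obtained by deleting all unmarked elements. Number the possible shapes $1,\dots,t$. Their number is at most exponential.

To a configuration of shape $\sigma$ assign $(\sigma,t-\sigma,g_0,\dots,g_{|\mathit{Clk}|})$. Here $g_j$ counts the unmarked elements between the $j$-th marked element and the next one, or 1 if there is no next one. Unused entries are zero.

Only unmarked elements can be deleted from a configuration. So $c'\sqsubseteq c$ iff the shapes agree and each $g_j$ of $c'$ is at most that of $c$. This is the componentwise order on the vectors. ∎

### A.3 Omitted proofs of Section 5

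*Proof of Lemma 5.* Determinism is immediate. Since the markers are strictly ordered, each choice, $\mathsf{tick}$ or $\mathsf{take}$ step is entered strictly before its deadline. So the target invariant of each listed edge holds whenever its guard does. Together with the edges to the sink, this gives input-enabledness.

A choice or $\mathsf{tick}$ step can wait until its deadline and then output. A $\mathsf{take}$ step can output after a sufficiently short positive delay. All other locations allow all delays. This gives local consistency.

To obtain an implementation, keep one internal instruction at each state. In each $\mathsf{take}$ step, allow time to pass only until $x_{2i-1}=2-x_{2i}$, which is the midpoint of $I_i$, and allow the output only then.

Finally, $S(\Pi)$ permits at most $2p$ outputs in each round. So every implementation over the same alphabet that refines it is non-Zeno. ∎

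*Proof of Lemma 6.* Regard each counter as a stack. An increment pushes an item, a decrement pops one, and a reset empties the stack. Stack $p$ initially holds the items $1,\dots,n$, with $n$ on top.

Consider a path $\alpha\beta^\omega$ of the schedule and an instruction $\mathsf{dec}\,i$ at a position $r>|\alpha|+|\beta|$. We claim that the popped item was pushed after position $r-|\beta|$. The instructions at positions $r-|\beta|+1,\dots,r$ form a cyclic shift of $\beta$. If they reset $i$, the claim is clear. Otherwise their net effect on $i$ is nonnegative, because $\beta$ can be repeated forever. The stack after position $r-|\beta|$ is then no higher than after position $r$, so it did not yet contain the popped item.

Choose $L$ larger than $|\alpha|+|\beta|$ for all paths of the schedule. Then every decrement pops either an item pushed fewer than $L$ rounds earlier, or an initial item before round $L$.

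Let $P$ be the product of $S(\Pi)$ with a finite control. The control follows the prefixes of the schedule, which form a regular language. It also stores the last $L$ instructions and the round number modulo $L$. It can therefore identify the item popped by each decrement. Add clocks $y_0,\dots,y_{L-1}$ and make these changes.

- At a choice step, keep only the internal instruction prescribed by the schedule, and all external ones.
- If round $r$ executes $\mathsf{inc}\,i$, the $\mathsf{tick}$ of step $2i$ also resets $y_{r\bmod L}$.
- If round $r$ pops the item pushed in round $r-D$, its $\mathsf{take}$ step instead has invariant $y\le2D$ and guard $y=2D$, where $y=y_{(r-D)\bmod L}$. Since $D<L$, this clock has not been reset in between.
- If a round pops the initial item $j$, its $\mathsf{take}$ step instead has invariant $x_{2p-1}\le j/(n+1)$ and guard $x_{2p-1}=j/(n+1)$.

Assign to a pushed item the phase that $\mu_{2i}$ had just before the increment. Assign to the initial item $j$ the phase $\mu_{2p-1}+j/(n+1)$. Each $\mathsf{take}$ then occurs at the phase of the popped item.

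Between rounds, the phases in stack $i$ increase strictly from bottom to top and lie in $I_i$. This holds initially, since $I_p$ has length 1. An increment pushes the old upper end of $I_i$ and moves that end up. A decrement makes the phase of the popped item the new upper end. A reset empties the stack.

It follows that each $\mathsf{take}$ step is entered before its new deadline, and that this deadline lies in the window allowed by $S(\Pi)$. So $P$ is input-enabled, has independent progress, and refines $S(\Pi)$. Its outputs are enabled only at the upper bounds of invariants, so they are urgent. It is non-Zeno by Lemma 5. ∎

*Proof of Lemma 7.* (1) At a choice, $\mathsf{tick}$ or $\mathsf{take}$ step, take an input-free run of $P$ of duration 3. The invariant of the step forbids this delay, so the run contains a non-auxiliary output. Cut it after the first one, which completes the step.

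At a $\mathsf{move}?$ step, take an input-free run of duration $\varepsilon$. It has only auxiliary outputs, since the step allows no others. Then send $\mathsf{move}$. The window of this step closes when some clock $x_j$ reaches 2. This happens strictly after the step is entered, at a time whose residue is in $G$ by (R). By the choice of $\varepsilon$, the input comes earlier. So its guard holds and the step is completed.

(2) The reset puts $\mu_{2p}$ at $\mu_{2p-1}+\varepsilon<1/N$. Later increments keep the markers below $1/N$ by the choice of $\varepsilon$. So every marker, and every phase in an interval $I_i$, equals its own residue.

Consider one round. Unprimed symbols refer to the entry into its choice step, and primed symbols to the entry into the next one. Let the instruction act on counter $i$. The only possible input is a $\mathsf{move}$ at phase $\mu_{2i}'$. By (R),
$$H'\subseteq H\cup\{\mu'_{2i}\}.$$
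No interval $I'_j$ contains a marker, so $H'\cap I'_j\subseteq H\cap I'_j$ for all $j$. For $j\ne i$ we have $I'_j=I_j$, and the value does not increase. For counter $i$ there are three cases.

- For $\mathsf{inc}\,i$, we have $I'_i=I_i\cup\{\mu_{2i}\}\cup(\mu_{2i},\mu_{2i}+\varepsilon)$. The last part is disjoint from $G$, hence from $H$. The value grows by at most one.
- For $\mathsf{reset}\,i$, the interval $I_i'=(\mu_{2i-1},\mu_{2i-1}+\varepsilon)$ is disjoint from $H$. The new value is zero.
- For $\mathsf{dec}\,i$, the round has no input. By Lemma 2 and (R), the phase $\mu'_{2i}$ of $\mathsf{take}$ lies in $H\cap I_i$. It does not lie in $I'_i\subset I_i$. So the value was positive and falls by at least one.

Thus the values form a lossy run. The intervals are disjoint and $|H|\le k$, so their sum is at most $k$. ∎

### A.4 Omitted proofs of Section 6

*Proof of Lemma 8.* Suppose $M$ halts after $T$ steps, and let $n=2T$. Restart, simulate $M$ faithfully, and transfer counters 1, 2 and 4 back to the budget. Each step uses at most two units of budget, so this run exists.

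Now take an infinite lossy run from $h$ with counter sum at most $k$. Divide it into blocks, each a transfer or a single reset. The sum at block boundaries never increases, so it is eventually constant. From then on nothing is lost, and resets are applied only to counters that are already zero.

In this final part, the run cannot stay in the loops at $h$ forever, because each of them increases counter 3. It cannot avoid $h$ forever, because each simulated step increases counter 4. So it performs a restart and later reaches $h$ again.

In between, it simulates $M$ from zero counters without losses and takes zero branches only at zero. This is the actual computation of $M$. Hence $M$ halts, and its number of steps is the final value of counter 4, which is at most $k$. ∎
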